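# Estimating the Number of Frequent Sets from Overlaps of Triple-Logarithmic Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream miner with a bounded CPU has to predict how many frequent itemsets a transaction contains. One proposal estimates this number from the sizes of the $m$ maximal frequent itemsets and of their pairwise overlaps. We ask how many maximal sets must be intersected at a time before the exact overlap sizes determine the count within a factor $1+\epsilon$. Pairs can leave an uncertainty of a factor linear in $m$. We prove that, for fixed $\epsilon\in(0,1/2]$, the necessary and sufficient order is $(1+o(1))\log_2\log_2\log_2 m$. If the maximal sets have at most $s$ items and their number is unrestricted, it is $(1+o(1))\log_2\log_2 s$. Both orders are exponentially smaller than those given by earlier results on inclusion–exclusion. The theorems concern the information contained in the overlaps, and do not supply a fast estimator.

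## 1 Introduction

Load shedding discards part of a data stream when processing all of it would exceed the available CPU time. The decision requires an estimate of the workload. In frequent set mining, the work caused by a transaction depends on how many frequent itemsets it contains. The paper *Discovering Frequent Sets from Data Streams with CPU Constraint* (Anonymous n.d.) models this number through the maximal frequent itemsets (MFIs) $X_1,\dots,X_m$ in the transaction. Its Equation 1 adds the numbers $2^{|X_i|}$ and subtracts the pairwise corrections $2^{|X_i\cap X_j|}$.

That formula raises a question about the statistics it uses. How much do the overlaps of the MFIs reveal about the number of frequent itemsets? In particular, if pairs are insufficient, how many MFIs must be intersected at a time?

For a union of $m$ arbitrary sets, a constant-factor estimate needs intersections of order $\Theta(\sqrt m)$ (Linial & Nisan 1990). Our union consists of power sets, and for these the exact inclusion–exclusion theorems for DNF formulas apply (Kahn et al. 1996, Amano et al. 2003). Combined with a standard truncation, they show that order $\log\log(m/\epsilon)+O(1)$ suffices. This is the best earlier bound we know.

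In this paper we show that the correct order is one logarithm lower, and we find its leading constant. Let
$$\lambda=\log\log\frac{\log m}{\epsilon},\qquad m\ge4,\quad 0<\epsilon\le\tfrac12 .$$
Then overlaps of order $\lambda+O(\lambda^{3/4})$ determine the count within a factor $1+\epsilon$, and order at least $\min\{m,\lfloor\lambda\rfloor\}$ is necessary. A corresponding result holds in terms of the length of the MFIs.

The proof compares two families with the same overlaps. After their common part is removed, the items of both families fall into large blocks that rarely interfere with each other. Both counts are then close to the count in one model in which the blocks are independent.

Section 2 defines the problem. Section 3 develops the comparison and derives the error bounds. Section 4 gives the matching worst-case instances. Section 5 discusses related work, and Section 6 concludes.

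## 2 Problem Definition

We write $\log$ for $\log_2$ and $\ln$ for the natural logarithm. For a nonempty list $\mathcal X=(X_1,\dots,X_m)$ of finite sets, let
$$F(\mathcal X)=\bigl|\{S: S\subseteq X_i\text{ for some } i\}\bigr| .$$
When $\mathcal X$ lists the MFIs, $F(\mathcal X)$ is the number of frequent itemsets, including the empty one. Intersecting each MFI with a transaction gives a list that counts the frequent itemsets in that transaction. We therefore allow repeated and nested sets.

Two lists $\mathcal X,\mathcal Y$ of equal length are **$k$-equivalent** if
$$\Bigl|\bigcap_{i\in J}X_i\Bigr|=\Bigl|\bigcap_{i\in J}Y_i\Bigr|\qquad\text{whenever }1\le|J|\le k .$$
We say that order $k$ *suffices* for a class of lists if $F(\mathcal X)\le(1+\epsilon)F(\mathcal Y)$ for all $k$-equivalent $\mathcal X,\mathcal Y$ in the class. In that case, the smallest value of $F$ consistent with the overlaps is an estimate within a factor $1+\epsilon$.

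Our problem is to determine two quantities:

- $k_{\rm num}(m,\epsilon)$, the least order $k\ge1$ that suffices for lists of at most $m$ sets, of any sizes;
- $k_{\rm len}(s,\epsilon)$, the least order $k\ge 1$ that suffices for lists of sets with at most $s$ items, of any number.

Throughout, $m\ge4$, $s\ge2$ and $0<\epsilon\le1/2$ in these two quantities. We put
$$\lambda=\log\log\bigl((\log m)/\epsilon\bigr),\qquad \mu=\log\log(s/\epsilon).$$
Both are at least 1.

Taking complements turns $F$ into the number of satisfying assignments of a monotone DNF with $m$ terms. The results on $k_{\rm num}$ therefore also say when this number is approximately determined by the counts for conjunctions of at most $k$ terms.

## 3 Approximating the Count under Bounded Overlap Order

### 3.1 Workload Decomposition

For a list $\mathcal T=(T_1,\dots,T_q)$, let $W$ contain each item independently with probability $e^{-a}$, and define
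$$G_{\mathcal T}(a)=\Pr[\text{no }T_j\text{ is contained in }W].$$
Put $\tau=\ln2$ and $G(\mathcal T)=G_{\mathcal T}(\tau)$. An empty list has $G=1$.

Charge each itemset to the first $X_i$ containing it. A set $S\subseteq X_i$ lies in $X_j$ exactly when $X_i\setminus S\supseteq X_i\setminus X_j$. Hence
$$F(\mathcal X)=\sum_{i=1}^m2^{|X_i|}\,G(\mathcal T^i),\qquad \mathcal T^i=(X_i\setminus X_j)_{j<i}.\tag{1}$$
If $\mathcal X$ and $\mathcal Y$ are $k$-equivalent, their $i$th residual lists are $(k-1)$-equivalent, because
$$\Bigl|\bigcap_{j\in J}(X_i\setminus X_j)\Bigr|=\sum_{I\subseteq J}(-1)^{|I|}\Bigl|\bigcap_{j\in I\cup\{i\}}X_j\Bigr| .$$
It remains to compare $G$ on equivalent lists. Some terms $G(\mathcal T^i)$ may be very small, so we will compare their logarithms.

### 3.2 Algebraic Technique to Spread Weight

We first show that a linear combination of the sets cannot concentrate on an item that distinguishes two equivalent lists. This needs a fact about sparse functions. A *subcube of codimension $d$* in $\{0,1\}^q$ is obtained by fixing $d$ coordinates.

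**Lemma 1** *Let $d\ge1$ be an integer, and let $g:\{0,1\}^q\to\mathbb R$ be nonzero at no more than $2^d$ points. Then some subcube $C$ of codimension at most $d$ satisfies*
$$\Bigl|\sum_{\zeta\in C}g(\zeta)\Bigr|\ge2^{-8d^{3/2}}\|g\|_\infty .$$

*Proof.* Assume $\|g\|_\infty=1$, and put $t=\lceil\sqrt d\,\rceil$ and $h=2^t$. We first find a subcube of codimension at most $th$, working in rounds. A round starts with a subcube containing $n$ support points, one of which, $\zeta$, is marked. Initially we take the whole cube and mark a point with $|g(\zeta)|=1$.

While some coordinate has more than $n/h$ of the current support points disagreeing with $\zeta$, fix that coordinate to its value in $\zeta$. This happens fewer than $h$ times. If the sum of $g$ on the resulting subcube has absolute value at least $|g(\zeta)|/2$, stop.

Otherwise this subcube contains another point $\zeta'$ with $|g(\zeta')|\ge2^{-d-1}|g(\zeta)|$. Choose a coordinate on which the two points differ, and fix it to its value in $\zeta'$. At most $n/h$ support points remain. Mark $\zeta'$ and begin the next round.

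After $t$ rounds only the marked point could remain, since $h^t\ge2^d$. We thus obtain a subcube with $H\le th$ fixed coordinates whose sum has absolute value at least $2^{-(d+1)t}$. Summing $g$ over all other coordinates gives a function $f$ on $\{0,1\}^H$ with at most $2^d$ support points and $\|f\|_\infty\ge2^{-(d+1)t}$.

Next we claim the following for all integers $H,d\ge0$. If $f$ on $\{0,1\}^H$ has at most $2^d$ support points, and its sums on subcubes of codimension at most $d$ are bounded by $\beta$ in absolute value, then
$$\|f\|_\infty\le(H+1)^d\beta .$$
This is clear if $H=0$ or $d=0$. Otherwise split $f$ along the last coordinate into $f_0$ and $f_1$, named so that $f_1$ has at most $2^{d-1}$ support points. By induction on $H$,
$$\|f_1\|_\infty\le H^{d-1}\beta,\qquad \|f_0+f_1\|_\infty\le H^d\beta .$$
Adding these bounds proves the claim.

Subcube sums of our $f$ are subcube sums of $g$. Since $H+1\le4^t$ and $t\le2\sqrt d$, one of codimension at most $d$ has absolute value at least
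$$2^{-(d+1)t-2td}\ge2^{-4td}\ge2^{-8d^{3/2}}.\qquad\square$$

For an integer $r\ge1$, define
$$b=\lceil3r^{3/4}\rceil,\qquad D(r)=2^{\,r-3b-2}\ \ge\ 2^{\,r-9r^{3/4}-5}.$$

**Lemma 2** *Give each element $x$ of a finite set $U$ a sign $\sigma(x)=\pm1$ and a vector $z(x)\in\{0,1\}^q$, so that elements of opposite signs have different vectors. Suppose that*
$$\sum_{x\in U}\sigma(x)P(z(x))=0\tag{2}$$
*for every polynomial $P$ of degree at most $r$ without constant term. Then, for every linear form $\ell$, the vector $v(x)=\ell(z(x))$ satisfies*
$$\|v\|_2^2\ge D(r)\,\|v\|_\infty^2 .$$

*Proof.* Suppose that $\|v\|_\infty=1$ and $Q=\|v\|_2^2<D(r)$. As $Q\ge1$, the integer $d=r-b-2$ is positive.

Let $\nu(\zeta)=\sum_{z(x)=\zeta}\sigma(x)$. No cancellation occurs in this sum. Define
$$g(\zeta)=\begin{cases}\nu(\zeta)\,\ell(\zeta)^{b+2}&\text{if }|\ell(\zeta)|\ge2^{-b},\\0&\text{otherwise.}\end{cases}$$
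Then $\|g\|_\infty\ge1$, and $g$ has at most $4^bQ\le2^d$ support points.

For a subcube $C$ of codimension at most $d$, the polynomial $\mathbf 1_C\,\ell^{b+2}$ has degree at most $r$ and no constant term. By Equation 2,
$$\Bigl|\sum_{\zeta\in C}g(\zeta)\Bigr|\le\sum_{x:\,|v(x)|<2^{-b}}|v(x)|^{b+2}\le Q\,2^{-b^2}<2^{\,r-9r^{3/2}}\le2^{-8d^{3/2}} .$$
This contradicts Lemma 1. □

### 3.3 The Blocks

From now on, $r$ and $w$ are positive integers such that
$$D:=D(r)\ge128\,(11+7\log w).\tag{3}$$
We put
$$\eta=13\cdot2^{-D/128},\qquad\theta=2w\eta .$$
Condition 3 implies $r\ge2$, $\eta<1/100$ and $\theta<1$.

Let $\mathcal T=(T_1,\dots,T_q)$ and $\mathcal T'=(T_1',\dots,T_q')$, with $q\ge 1$, be $(r+1)$-equivalent lists of nonempty sets with at most $w$ items each. Rename the items so that $A=\bigcup T_j$ and $B=\bigcup T_j'$ are disjoint. Put $U=A\cup B$, with $\sigma=1$ on $A$ and $\sigma=-1$ on $B$.

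The **rows** are the sets $R_j=T_j\cup T_j'$. The **column** $z(x)\in\{0,1\}^q$ of an item records which rows contain it. Equivalence says that Equation 2 holds up to degree $r+1$. In this subsection and in Lemma 5, we assume that the pair is **reduced**: no item of $A$ has the same column as an item of $B$.

Let $V\subseteq\mathbb R^U$ be the span of the indicator vectors of the rows. For $R$ a row or the empty set, let $V_R$ consist of the restrictions of vectors in $V$ to $U\setminus R$. Let $\Pi_R$ be the orthogonal projection onto $V_R$, and write $\Pi=\Pi_\emptyset$.

Lemma 2 applies to $U$. It also applies to $U\setminus R_j$, since we may multiply $P$ by $1-z_j$. For a unit coordinate vector $e_y$, both the $y$th entry and the squared norm of $\Pi_Re_y$ equal $\Pi_R(y,y)$. Lemma 2 therefore gives
$$\|\Pi_Re_y\|_2^2\le1/D\qquad(y\in U\setminus R).\tag{4}$$

Define a graph $\Gamma$ on $U$ by joining distinct $x,y$ when
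$$|\Pi(x,y)|>\delta:=1/(16w^3).$$
Since $\sum_y\Pi(x,y)^2\le1$, its degrees are at most $\Delta=256w^6$.

The **blocks of a row** are the connected components of the subgraph that it induces in $\Gamma$. A *block* is a subset of $U$ that is a block of at least one row. Blocks of different rows may overlap.

**Lemma 3** *Let $K$ be a block, and let $R$ be a row or the empty set. Then*

1. *$\|\mathbf 1_K-\Pi\mathbf 1_K\|_2\le1/(4\sqrt w)$; and*
2. *$K\setminus R$ has equally many items from $A$ and from $B$.*

*Proof.* Let $K$ be a block of the row $R'$. We have $\Pi\mathbf 1_{R'}=\mathbf 1_{R'}$ and $|R'|\le2w$, and no edge joins $K$ to $R'\setminus K$. Thus
$$\|\mathbf 1_K-\Pi\mathbf 1_K\|_2^2=\langle\mathbf 1_K,\mathbf 1_K-\Pi\mathbf 1_K\rangle=\langle\mathbf 1_K,\Pi\mathbf 1_{R'\setminus K}\rangle\le w^2\delta=\frac1{16w}.$$

For the second part, put $u=\sigma\,\mathbf 1_{R'\setminus R}$. Equation 2 in degree 3 shows that $u$ is orthogonal to every row, and hence to $V$. Consequently
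$$\Bigl|\sum_{x\in K\setminus R}\sigma(x)\Bigr|=|\langle u,\mathbf 1_K-\Pi\mathbf 1_K\rangle|\le\frac{\sqrt{2w}}{4\sqrt w}<1 .$$
The sum is an integer, so it is zero. □

Next we show that the blocks through an item are large and few, even after the items of a row are deleted from them.

**Lemma 4** *Let $x\in U$, and let $R$ be either the empty set or a row containing $x$. Let $\mathcal L(x,R)$ be the family of distinct nonempty sets $K\setminus R$, where $K$ is a block containing $x$. Then*
$$\sum_{L\in\mathcal L(x,R)}2^{-|L|/4}\le\eta .$$

*Proof.* If $R$ is empty, put $Z=\{x\}$. Otherwise let $Z$ consist of the items outside $R$ that have a neighbour in $R$. In both cases $|Z|\le2w\Delta$. Because blocks are connected, every component of every $L\in\mathcal L(x,R)$ meets $Z$.

Fix such an $L$, and put $n=|L|\le 2w$ and $v=\Pi_R\mathbf 1_L$. By Lemma 3, $\mathbf 1_L$ is within Euclidean distance $1/4$ of $V_R$. Therefore
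$$\|v-\mathbf 1_L\|_\infty\le1/4,\qquad\|v\|_2^2\le n .$$

Explore $U\setminus R$ with a queue that initially contains $Z$, using a fixed order of the items. Whenever an examined item belongs to $L$, append its neighbours outside $R$ that have not yet been queued. The exploration finds all of $L$. The number of items examined is at most
$$|Z|+n\Delta\le M:=2^{10}w^7 .$$

During the exploration, maintain a vector $u\in V_R$, initially zero. On examining $y$, predict that $y\in L$ exactly when $u(y)>1/2$. After a mistake, add $(D/4)\Pi_Re_y$ to $u$ if $y\in L$, and subtract it if $y\notin L$.

At a mistake, $|v(y)-u(y)|\ge1/4$, and the update has the sign of $v(y)-u(y)$. Also $\langle v-u,\Pi_Re_y\rangle=v(y)-u(y)$. By Equation 4, the update decreases $\|v-u\|_2^2$ by at least
$$2\cdot\frac D4\cdot\frac14-\frac{D^2}{16}\cdot\frac1D=\frac D{16}.$$
There are thus at most $16n/D$ mistakes. The first member of $L$ to be examined causes a mistake, so $n\ge D/16$.

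The set of steps at which mistakes occur determines the whole run, and hence determines $L$. By Condition 3, the number of members of $\mathcal L(x,R)$ of size $n$ is at most
$$(M+1)^{16n/D}\le2^{n/8}.$$
The required sum is therefore at most $\sum_{n\ge D/16}2^{-n/8}\le13\cdot2^{-D/128}$. □

### 3.4 Error Analysis

We now compare the two lists through a model in which blocks appear independently. We use Harris's inequality (Harris 1960): under a product measure on binary variables, an increasing event and a decreasing event are nonpositively correlated.

**Lemma 5** *For a reduced pair as in Section 3.3,*
$$G_{\mathcal T}(\tau)\le G_{\mathcal T'}\bigl(\tau/(1-\eta)\bigr).$$

*Proof.* Let $a,c\ge0$. Make each item of $A$ present with probability $e^{-a}$. Give each block $K$ one token, present with probability $e^{-c|K|/2}$. All these choices are independent. A row is *live* if its items in $A$ and the tokens of its blocks are all present.

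Let $\Phi(a,c)$ be the probability that no row is live. Define $\Psi(a,c)$ in the same way with $B$ in place of $A$. Then
$$\Phi(a,0)=G_{\mathcal T}(a),\qquad\Psi(a,0)=G_{\mathcal T'}(a),\qquad\Phi(0,c)=\Psi(0,c).$$

For $x\in A$, let $\mathcal E_x$ be the event that some row is live and every live row contains $x$. Let $\mathcal E_x^*\subseteq\mathcal E_x$ be the event that, in addition, all live rows have the same block at $x$. Differentiating the product measure one variable at a time gives
$$\partial_a\Phi=\sum_{x\in A}\Pr(\mathcal E_x),$$
$$\partial_c\Phi=\sum_K\frac{|K|}2\Pr[\text{some row is live, and $K$ is a block of every live row}]=\sum_{x\in A}\Pr(\mathcal E_x^*).$$
The last equality uses $|K\cap A|=|K|/2$, from Lemma 3. In particular $\partial_c\Phi\le\partial_a\Phi$. Symmetrically, $\partial_c\Psi\le\partial_a\Psi$.

We claim that
$$\partial_c\Phi\ge(1-\eta)\,\partial_a\Phi\qquad\text{whenever }a+c\ge\tau .\tag{5}$$
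Fix $x\in A$. Order the rows by placing first those that avoid $x$, and then those that contain $x$, in nondecreasing size of their block at $x$. The event $\mathcal E_x$ is the disjoint union, over rows $R\ni x$, of the events that $R$ is the first live row.

Suppose that $R$ is the first live row, that $K_0$ is its block at $x$, and that $\mathcal E_x^*$ fails. Then another live row has a block $K\ni x$ with $K\ne K_0$ and $|K|\ge|K_0|$. If $K$ were contained in $R$, its connectedness would give $K\subseteq K_0$, which is impossible. So the following increasing event occurs:

> $\mathcal B$: some block $K\ni x$ with $K\not\subseteq R$ has its token and all its items in $A$ present.

Conditional on $R$ being live, the remaining variables are independent, and the event that no earlier row is live is decreasing. Harris's inequality gives
$$\Pr(\mathcal B\mid R\text{ is the first live row})\le\Pr(\mathcal B\mid R\text{ is live}).$$
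We bound the right side in two cases.

- Suppose $a\ge\tau/2$. The event $\mathcal B$ requires some $L\in\mathcal L(x,R)$ to have all its items in $A$ present. By Lemma 3 there are $|L|/2$ such items, and they lie outside $R$. For a given $L$, the probability is at most $2^{-|L|/4}$.
- Suppose $c\ge\tau/2$. The event $\mathcal B$ requires the token of some $K\in\mathcal L(x,\emptyset)$ that is not a block of $R$. For a given $K$, the probability is at most $2^{-|K|/4}$.

In either case Lemma 4 bounds the total by $\eta$. Summing over $R$ gives $\Pr(\mathcal E_x\setminus\mathcal E_x^*)\le\eta\Pr(\mathcal E_x)$, and Equation 5 follows.

Put $\tau'=\tau/(1-\eta)$. By Equation 5, $\Phi$ is nondecreasing along the segment from $(\tau,0)$ to $(0,\tau')$. Since $\partial_c\Psi\le\partial_a\Psi$, the function $\Psi$ is nondecreasing along the segment from $(0,\tau')$ to $(\tau',0)$. Hence
$$G_{\mathcal T}(\tau)\le\Phi(0,\tau')=\Psi(0,\tau')\le G_{\mathcal T'}(\tau').\qquad\square$$

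Lemma 5 changes the sampling rate slightly. The next lemma bounds the effect of that change. Its proof is the satisfiability coding argument of Paturi et al. (1999), applied to a biased measure.

**Lemma 6** *Let $\mathcal T$ be a nonempty list of nonempty sets with at most $w$ items each. For $a\ge\tau$,*
$$G_{\mathcal T}(a)\le G_{\mathcal T}(\tau)^{\,1-2w(a-\tau)} .$$

*Proof.* Write $G=G_{\mathcal T}(a)$ and $p=e^{-a}\le1/2$. Call $W$ *good* if it contains no $T_j$. For good $W$, let $N(W)$ count the items $y\notin W$ for which $W\cup\{y\}$ is not good. Let $\bar N$ be the mean of $N(W)$ conditional on $W$ being good. Differentiation gives
$$\frac{dG}{da}=\frac p{1-p}\,G\,\bar N .$$

Generate a good set by visiting the items in an order $\pi$. An item is *forced out* if adding it to those already chosen would complete some $T_j$. Every other item is chosen with probability $p$.

This procedure outputs a good $W$ with probability $\Pr(W)(1-p)^{-f_\pi(W)}$, where $\Pr(W)$ is its product probability and $f_\pi(W)$ is the number of items forced out. An item counted by $N(W)$ is forced out whenever it comes last in a set $T_j$ that it would complete. For uniformly random $\pi$, this has probability at least $1/w$.

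The output probabilities sum to one for each $\pi$. Averaging over $\pi$ and using Jensen's inequality, we obtain
$$1\ge G\,(1-p)^{-\bar N/w}\ge G\,e^{p\bar N/w}.$$
Thus $p\bar N\le w\ln(1/G)$, and
$$\frac d{da}\ln(1/G)\ge-2w\ln(1/G).$$
Integrating from $\tau$ and using $e^{-x}\ge1-x$ proves the lemma. □

We can now remove the assumption that the pair is reduced.

**Lemma 7** *Assume Condition 3. If $\mathcal T$ and $\mathcal T'$ are $(r+1)$-equivalent lists of sets with at most $w$ items each, then*
$$G(\mathcal T)\le G(\mathcal T')^{1-\theta}.$$

*Proof.* If the lists are empty, both sides are 1. If one list contains an empty set, so does the other, and both sides are 0. For the remaining lists we use induction on the total number of items.

If the pair is reduced, apply Lemmas 5 and 6, noting that $\tau/(1-\eta)-\tau\le\eta$.

Otherwise, some item $x$ of $\mathcal T$ and some item $y$ of $\mathcal T'$ have the same column. Form $\mathcal T_1,\mathcal T_1'$ by deleting $x$ and $y$ from all sets. Form $\mathcal T_0,\mathcal T_0'$ by discarding the sets that contain them. Both new pairs are $(r+1)$-equivalent and have fewer items. By induction and concavity,
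$$G(\mathcal T)=\frac{G(\mathcal T_0)+G(\mathcal T_1)}2\le\frac{G(\mathcal T_0')^{1-\theta}+G(\mathcal T_1')^{1-\theta}}2\le G(\mathcal T')^{1-\theta}.\qquad\square$$

**Theorem 1** *Let $r,w$ satisfy Condition 3, and put $\theta=26w\,2^{-D(r)/128}$. Let $\mathcal X,\mathcal Y$ be $(r+2)$-equivalent lists.*

1. *If they have at most $m$ sets and $2^w>m$, then*
$$F(\mathcal X)\le\frac{m^\theta}{1-m2^{-w}}\,F(\mathcal Y).$$
2. *If all their sets have at most $w$ items, then $F(\mathcal X)\le2^{w\theta}F(\mathcal Y)$.*

*Proof.* Put $n_i=2^{|X_i|}=2^{|Y_i|}$. From the $i$th residual lists in Equation 1, discard all sets with more than $w$ items. The same indices are discarded for $\mathcal X$ and $\mathcal Y$. Let $g_i$ and $h_i$ be the values of $G$ on the two remaining lists. Lemma 7 gives $g_i\le h_i^{1-\theta}$.

Discarding sets can only increase $G$. With $\tilde F=\sum_in_ih_i$, we therefore have
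$$F(\mathcal X)\le\sum_in_ih_i^{1-\theta},\qquad\tilde F\ge F(\mathcal Y)\ge\max_in_i .$$

For the first part, Hölder's inequality gives
$$F(\mathcal X)\le\Bigl(\sum_in_i\Bigr)^\theta\tilde F^{1-\theta}\le m^\theta\tilde F .$$
A random $W$ contains none of the discarded sets with probability at least $1-m2^{-w}$. This event and the event defining $h_i$ are both decreasing, so Harris's inequality makes them nonnegatively correlated. Hence $F(\mathcal Y)\ge(1-m2^{-w})\tilde F$.

In the second part nothing is discarded, so $\tilde F=F(\mathcal Y)$. Each $h_i$ is a probability over the subsets of $Y_i$, and is therefore either zero or at least $2^{-w}$. Thus $h_i^{1-\theta}\le2^{w\theta}h_i$. □

**Theorem 2** *For $m\ge4$, $s\ge2$ and $0<\epsilon\le1/2$,*
$$k_{\rm num}(m,\epsilon)\le\lambda+O(\lambda^{3/4}),\qquad k_{\rm len}(s,\epsilon)\le\mu+O(\mu^{3/4}),$$
*with absolute implied constants.*

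*Proof.* For the first bound, put $N=(\log m)/\epsilon\ge4$ and $w=\lceil\log(4m/\epsilon)\rceil\le2N$. For a large absolute constant $C$, choose $r$ with $D(r)\ge C\log N$. Since $\log D(r)\ge r-9r^{3/4}-5$, we can take $r=\lambda+O(\lambda^{3/4})$.

Condition 3 then holds, and
$$\theta\ln m\le52\,\epsilon\,N^{2-C/128}\le\epsilon/4 .$$
The first part of Theorem 1 bounds the ratio of the counts by $e^{\epsilon/4}/(1-\epsilon/4)\le1+\epsilon$.

For the second bound, take $N=s/\epsilon$ and $w=s$, and choose $r$ in the same way. Then $w\theta\le26\,\epsilon N^{2-C/128}\le\epsilon/4$, and the second part of Theorem 1 applies. □

## 4 Worst-Case Instances

Distinct nonempty sets of equal size are always the MFIs of some window. Take one transaction per set, and let a single occurrence meet the support threshold. All instances below of order at least 2 are of this kind.

### 4.1 Pairwise overlaps

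Let $m\ge 2$. Take a core $C$ of $m-2$ items and $m$ further items $x_1,\dots,x_m$. Define
$$X_i=C\cup\{x_i\},\qquad Y_i=\{1,\dots,m\}\setminus\{i\}.$$
In both lists, every set has $m-1$ items and every pair shares $m-2$. However,
$$F(\mathcal X)=(m+1)2^{m-2},\qquad F(\mathcal Y)=2^m-1 .$$
The ratio exceeds $(m+1)/4$. For comparison, the largest set alone determines $F$ within a factor $m$. Pairwise overlaps therefore improve the worst-case ratio by at most a constant factor, whichever formula is applied to them.

This observation concerns Equation 1 of Anonymous (n.d.) as a function of the overlaps. It does not conflict with that paper's experiments, whose implementation matches transactions against a prefix tree.

### 4.2 Overlaps of higher order

**Theorem 3** *For $m\ge4$, $s\ge2$ and $0<\epsilon\le1/2$,*
$$k_{\rm num}(m,\epsilon)\ge\min\{m,\lfloor\lambda\rfloor\},\qquad k_{\rm len}(s,\epsilon)\ge\min\{\lfloor\log s\rfloor+2,\lfloor\mu\rfloor\}.$$

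*Proof.* We take products of the classical parity example. Let $k\ge1$, and use the subsets of $\{1,\dots,k+1\}$ as items. For $1\le i\le k+1$, let $E_i$ consist of the even subsets containing $i$, and let $O_i$ consist of the odd ones.

In either list, any $j$ distinct sets with $1\le j\le k$ have $2^{k-j}$ common items. The intersection of all $k+1$ sets has size 1 in one list and 0 in the other. By inclusion–exclusion, the two values of $F$ differ by exactly 1. Both are at most $(k+1)2^{2^{k-1}}$, so the larger is at least $1+\gamma$ times the smaller, where
$$\gamma=\frac{2^{-2^{k-1}}}{k+1}>2^k\,2^{-2^{k+1}} .$$

Now take $t$ disjoint copies of the items. For every $(i_1,\dots,i_t)$, form the union of $E_{i_1}$ in the first copy, $E_{i_2}$ in the second, and so on. Do the same with the $O_i$. Each new list has $(k+1)^t$ sets of size $t2^{k-1}$.

Overlap sizes add over the copies, so these lists are $k$-equivalent. The value of $F$ is raised to the power $t$, so the ratio is at least
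$$(1+\gamma)^t\ge1+t\gamma .$$

If $k+1\le\min\{m,\lambda\}$, choose $t=\lfloor\log m/\log(k+1)\rfloor$. Then $t\ge(\log m)/(2k)\ge2^{-k}\log m$, and
$$t\gamma>2^{-2^{k+1}}\log m\ge\epsilon .$$
If $2^{k-1}\le s$ and $k+1\le\mu$, choose $t=\lfloor s/2^{k-1}\rfloor\ge2^{-k}s$. Again $t\gamma>\epsilon$. In each case order $k$ does not suffice. □

For every fixed $\epsilon\in(0,1/2]$, Theorems 2 and 3 together give
$$k_{\rm num}(m,\epsilon)=(1+o(1))\log\log\log m,\qquad k_{\rm len}(s,\epsilon)=(1+o(1))\log\log s .$$

## 5 Related Work

Approximate inclusion–exclusion was introduced by Linial & Nisan (1990). They showed that intersections of order $k=O(\sqrt m)$ leave a worst-case factor $\Theta(m/k^2)$ for arbitrary sets. Kahn et al. (1996) and Sherstov (2009) sharpened and extended these bounds. Gao & Gao (2026) recently showed that even adaptive, randomized choice of intersections requires $2^{\Omega(\sqrt m)}$ queries in the worst case. These lower bounds use arbitrary sets, whereas we exploit the structure of power sets.

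The closest results concern exact determination. Kahn et al. (1996) proved that the model count of a DNF on $n$ variables is determined by the counts for conjunctions of at most $\log n+1$ terms; see also Melkman & Shimony (1997). Amano et al. (2003) obtained order $\lfloor\log w\rfloor+2$ for formulas of width $w$. The counting argument behind these results determines $F$ exactly at order $\lfloor\log s\rfloor+2$ for sets of size at most $s$. The parity example in Theorem 3 comes from this literature.

One can also combine the decomposition of Karp & Luby (1983), which is our Equation 1, with the folklore removal of wide terms (see Gopalan et al. 2012). The exact theorems then give $k_{\rm num}\le\log\log(m/\epsilon)+O(1)$, and we regard this consequence as known. For fixed $\epsilon$, Theorem 2 lowers both this bound and the bound $\lfloor\log s\rfloor+2$ exponentially.

Several tools in our proof have earlier sources.

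- Statements like Lemma 1 occur in population recovery (Wigderson & Yehudayoff 2016, Lovett & Zhang 2015, De et al. 2018). Our version keeps the codimension at most $d$ with a loss of $2^{o(d^2)}$, which is what gives the leading constant 1. Its second step follows the Sauer–Shelah recursion.
- Lemma 4 uses the perceptron mistake bound (Novikoff 1962) and the familiar encoding of a set by a learner's mistakes.
- In Lemma 5, the easy inequality $\partial_c\Phi\le\partial_a\Phi$ is a form of the clutter comparison of McDiarmid (1981). Comparing two partial derivatives to trade one parameter for another follows Aizenman & Grimmett (1991).
- Lemma 6 adapts Paturi et al. (1999).

To our knowledge, the bound of Lemma 2, the block structure of equivalent lists, and the resulting orders are new.

When the MFIs themselves are available, the sampling algorithm of Karp & Luby (1983) estimates $F$ in polynomial time. Our question concerns what can be inferred from their overlap sizes alone.

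## 6 Conclusions

We have determined, with its leading constant, the order of overlaps needed to estimate the number of frequent itemsets. At fixed accuracy, it is triple-logarithmic in the number of MFIs and double-logarithmic in their length. Pairwise overlaps can be almost uninformative.

The upper bounds require exact overlap sizes, and their lower-order terms are too large to guide an implementation. We have not shown how to compute the estimate efficiently from the overlaps. Two further questions remain open. For fixed $k$, the instances of Theorem 3 give a ratio that grows as a power of $m$, and we do not know the best exponent. We also do not know whether the triple-logarithmic bound extends to DNF formulas with negated variables.

## References

Aizenman, M. & Grimmett, G. (1991), Strict monotonicity for critical points in percolation and ferromagnetic models, *in* 'Journal of Statistical Physics', 63.

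Amano, K., Iwama, K., Maruoka, A., Matsuo, K. & Matsuura, A. (2003), Inclusion-exclusion for k-CNF formulas, *in* 'Information Processing Letters', 87.

Anonymous (n.d.), Discovering Frequent Sets from Data Streams with CPU Constraint, manuscript submitted for blind review.

De, A., O'Donnell, R. & Servedio, R. (2018), Learning sparse mixtures of rankings from noisy information, arXiv:1811.01216.

Gao, A. & Gao, W. (2026), A negative answer to Linial and Nisan's adaptive approximate inclusion-exclusion question and a sharp threshold for model pool selection, arXiv:2612.23797.

Gopalan, P., Meka, R. & Reingold, O. (2012), DNF Sparsification and a Faster Deterministic Counting Algorithm, arXiv:1205.3534.

Harris, T.E. (1960), A lower bound for the critical probability in a certain percolation process, *in* 'Proceedings of the Cambridge Philosophical Society', 56.

Kahn, J., Linial, N. & Samorodnitsky, A. (1996), Inclusion-exclusion: Exact and approximate, *in* 'Combinatorica', 16.

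Karp, R.M. & Luby, M. (1983), Monte-Carlo algorithms for enumeration and reliability problems, *in* 'IEEE Symposium on Foundations of Computer Science'.

Linial, N. & Nisan, N. (1990), Approximate Inclusion-Exclusion, *in* 'Combinatorica', 10, pp. 349–365.

Lovett, S. & Zhang, J. (2015), Improved noisy population recovery, and reverse Bonami-Beckner inequality for sparse functions, *in* 'ACM Symposium on Theory of Computing'.

McDiarmid, C. (1981), General percolation and random graphs, *in* 'Advances in Applied Probability', 13.

Melkman, A.A. & Shimony, S.E. (1997), A note on approximate inclusion-exclusion, *in* 'Discrete Applied Mathematics', 73.

Novikoff, A.B.J. (1962), On convergence proofs on perceptrons, *in* 'Symposium on the Mathematical Theory of Automata'.

Paturi, R., Pudlák, P. & Zane, F. (1999), Satisfiability Coding Lemma, *in* 'Chicago Journal of Theoretical Computer Science'.

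Sherstov, A.A. (2009), Approximate Inclusion-Exclusion for Arbitrary Symmetric Functions, *in* 'Computational Complexity', 18.

Wigderson, A. & Yehudayoff, A. (2016), Population recovery and partial identification, *in* 'Machine Learning', 102.
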